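# CONVERGENCE AND ERROR BOUNDS FOR CONTROL PARAMETERIZATION IN FREE TERMINAL TIME PROBLEMS WITHOUT A CROSSING CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control problems with continuously differentiable data, dynamics of linear growth and a compact control set. The system runs until a stopping function of the state reaches zero or a fixed time limit expires. Lin, Loxton, Teo and Wu proved that the optimal cost over piecewise constant controls with $p$ pieces converges to the true optimal cost, provided that every trajectory crosses the stopping surface. We drop this condition and estimate the error. For any given dynamics, cost and initial state, the error is $O((\log p)^7/p)$ for almost every $C^1$ stopping function, in the sense of prevalence. The power of $p$ cannot be improved for $C^1$ data. For a fixed regular stopping surface in $\mathbb R^n$, convergence holds for all initial states outside countably many Lipschitz hypersurfaces. If the cost is also nondecreasing along trajectories, the error is $O(1/p)$ for almost every initial state, and the states where it is not $O(p^{-\alpha})$, $0<\alpha<1$, form a set of Hausdorff dimension at most $n-1+\alpha$. This dimension is attained for every $n\ge2$.

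**Key words:** *nonlinear optimal control, control parameterization, exit time, error bounds, prevalence*

**Mathematics Subject Classification:** *49M25, 49J15, 28C20*

## 1 Introduction

This paper concerns control systems that stop when a function $\Phi$ of the state first reaches zero. The cost is evaluated at the stopping point. A small change in the control can make a trajectory miss the surface $\{\Phi=0\}$ or meet it much earlier, so the cost is in general discontinuous. We ask how much is lost by using only piecewise constant controls with $p$ pieces.

Control parameterization was applied to such problems in [18, 19] with prescribed switching times. Lin, Loxton, Teo and Wu [13] optimized the switching times as well, and developed the approach further in [14]. The main convergence result of [13], Theorem 5.4, states that the approximate optimal costs tend to the true one. It assumes that an optimal control exists and that every admissible trajectory enters $\{\Phi<0\}$ immediately after its terminal time. We call the latter hypothesis the *crossing condition*.

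That theorem has two limitations. First, the crossing condition cannot in general be restored by perturbing the surface or the initial state. For $\dot x=u$, $|u|\le1$, for instance, a trajectory that reaches the surface can always turn back. Second, the theorem gives no rate.

Related results rely on other nondegeneracy conditions. Bourdin and Trélat [5] prove convergence for sampled-data problems with terminal constraints, assuming convexity and the absence of abnormal extremal lifts. The link between abnormality and gaps in the optimal value is studied in [9]. Dynamic programming schemes for the minimum time problem are analysed in [1, 3] under controllability assumptions.

We assume no crossing, normality, controllability or convexity, and we do not require an optimal control to exist. Convergence can then fail, and our results show how rare failure and slow convergence are.

- For an arbitrary cost and initial state, the error is $O((\log p)^7/p)$ for almost every $C^1$ stopping function (Theorem 5.3). This is our main result.
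- For a fixed regular surface, convergence holds for all costs outside countably many Lipschitz hypersurfaces of initial states (Theorem 4.5).
- For a fixed regular surface and a cost that is nondecreasing along trajectories, we bound the size of the set of initial states with slow convergence (Theorem 6.1).

Section 7 shows that the power of $p$ and the dimensions of the exceptional sets are optimal for $C^1$ data. It also shows that, for general costs, perturbing only the initial state or the level of the surface gives no rate at all.

The proof of Theorem 5.3 adapts the isolation principle of discrete optimization [4, 15], with exponential noise used as in [11]. Its estimate in expectation is a smoothed bound in the sense of [16]. The geometric arguments in Sections 4 and 6 are related to perimeter estimates for reachable sets [6] and rectifiability results for the minimum time function [8].

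## 2 Problem Statement

Fix a time limit $\tau>0$ and a nonempty compact set $\Upsilon\subset\mathbb R^r$. The state obeys
$$\dot x(t)=f(x(t),u(t)),\quad t\in[0,\tau],\qquad x(0)=\xi\in\mathbb R^n. \tag{2.1}$$
Let $\mathcal U$ be the set of measurable controls $u:[0,\tau]\to\Upsilon$. With the $L^1$ distance it is a complete separable metric space. We are given a stopping function $\Phi:\mathbb R^n\to\mathbb R$ and a cost function $\Psi:\mathbb R^n\to\mathbb R$. The next assumption is in force throughout.

**Assumption 2.1.** The functions $f$, $\Phi$ and $\Psi$ are of class $C^1$, and $|f(x,u)|\le K(1+|x|)$ on $\mathbb R^n\times\Upsilon$ for some $K$.

Write $x(\cdot|\xi,u)$ for the solution of (2.1). Gronwall's inequality and the variational equation give the following standard facts for $\xi$ in a bounded set. All trajectories stay in a closed ball $D$ and depend continuously on $(\xi,u)$ in the uniform norm. The Jacobians $\partial x(t|\xi,u)/\partial\xi$ are bounded, have bounded inverses, and are equicontinuous in $\xi$, uniformly in $(t,u)$.

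The terminal time and the cost are
$$T(\xi,u,\Phi):=\min\big(\{t\in[0,\tau]:\Phi(x(t|\xi,u))\le0\}\cup\{\tau\}\big),$$
$$J(\xi,u,\Phi):=\Psi\big(x(T(\xi,u,\Phi)|\xi,u)\big).$$
We omit arguments that are held fixed.

**Problem P.** Find $V(\xi,\Phi):=\inf_{u\in\mathcal U}J(\xi,u,\Phi)$.

**Remark 2.2.** In [13], $\Upsilon$ is a box, $\Phi(\xi)>0$, and all trajectories reach the surface by some time $T_{\max}$. Taking $\tau>T_{\max}$ recovers that problem.

We give $C^1(\mathbb R^n)$ the topology of locally uniform convergence of functions and gradients. The function $T$ is lower semicontinuous in $(\xi,u,\Phi)$, so $J$ is Borel. Projections of Borel sets are universally measurable [12, Theorem 21.10]. Hence so are infima of Borel functions over Borel subsets of $\mathcal U$.

## 3 Control Parameterization

Let $\mathcal U_p$ be the set of controls that are constant on each interval of some partition of $[0,\tau]$ into at most $p$ intervals. Both the values and the switching times are free. The sets $\mathcal U_p$ are compact and increasing, and their union is dense in $\mathcal U$.

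**Problem P($p$).** Find $V_p(\xi,\Phi):=\inf_{u\in\mathcal U_p}J(\xi,u,\Phi)$.

The error
$$e_p:=V_p-V$$
is nonnegative and nonincreasing in $p$. Below, $C$ denotes constants that do not depend on $p$.

We need a quantitative form of the classical chattering lemma.

**Lemma 3.1.** *For each bounded set of initial states there is a constant $C_0$ with the following property. Given $\xi$ in this set, $u\in\mathcal U$ and $p\ge1$, some $v\in\mathcal U_p$ satisfies*
$$\max_{0\le t\le\tau}|x(t|\xi,v)-x(t|\xi,u)|\le C_0/p.$$

*Proof.* We may assume $p\ge n+1$. Put $x=x(\cdot|\xi,u)$ and divide $[0,\tau]$ into $\lfloor p/(n+1)\rfloor$ intervals of equal length $h$. On such an interval $I=[s,s+h]$, the mean of $f(x(s),u(\cdot))$ lies in the convex hull of $f(x(s),\Upsilon)$. By Carathéodory's theorem, there is a control $v$ with at most $n+1$ pieces on $I$ such that
$$\int_I\big[f(x(s),v(t))-f(x(s),u(t))\big]\,dt=0.$$
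The integral of $f(x(t),v(t))-f(x(t),u(t))$ is therefore $O(h^2)$ over each $I$, and $O(h)$ over each interval $[0,t]$. Gronwall's inequality gives the result. □

## 4 Convergence Results

Fix $\xi$ and $\Phi$. We call a control $u$ *trapped* if $T(u)<\tau$ and there are $b\in(T(u),\tau)$ and a neighbourhood $O$ of $u$ such that
$$\Phi(x(t|\xi,v))\ge0,\qquad v\in O,\quad 0\le t\le b.$$

**Lemma 4.1.** *If $u$ is not trapped, then $\lim_pV_p\le J(u)$.*

*Proof.* It suffices to find piecewise constant controls $v_k\to u$ with $T(v_k)\to T(u)$. If $T(u)=\tau$, any piecewise constant sequence converging to $u$ will do, by lower semicontinuity.

Otherwise there are controls $v_k\to u$ for which $\Phi(x(t|\xi,v_k))<0$ at some $t\le T(u)+1/k$. This is an open condition on $v_k$, so we may take $v_k$ piecewise constant. Then $\limsup T(v_k)\le T(u)$, and lower semicontinuity completes the proof. □

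**Remark 4.2.** Under the crossing condition no control is trapped. Thus Lemma 4.1 contains [13, Theorem 5.4].

The following assumption is used only when we vary the initial state.

**Assumption 4.3.** The surface is regular: $\nabla\Phi(x)\ne0$ whenever $\Phi(x)=0$.

For $a=(t,u)\in[0,\tau]\times\mathcal U$, put
$$F_a(\xi):=\Phi(x(t|\xi,u)),\qquad G_a(\xi):=\Psi(x(t|\xi,u)).$$
The letter $d$ will range over the $2n$ signed coordinate vectors of $\mathbb R^n$.

**Lemma 4.4.** *Under Assumption 4.3, every point of $\mathbb R^n$ is the centre of an open ball $Q$ for which there are constants $0<\gamma\le L$ with the following properties. All $F_a$ and $G_a$ are $L$-Lipschitz on $Q$. If $F_a$ has a zero in $Q$, then $a$ belongs to one of the sets*
$$\mathcal A_d:=\{a:\ \partial_dF_a\le-\gamma\text{ on }Q\}.$$

*Proof.* Consider initial states in the unit ball around the given point. The function $|\nabla\Phi|$ is bounded away from zero on $D\cap\{\Phi=0\}$, and the inverse Jacobians are bounded. Hence there is $\gamma>0$ such that $|\nabla F_a|\ge2\sqrt n\,\gamma$ at every zero of every $F_a$ in this ball. At such a zero, $\partial_dF_a\le-2\gamma$ for some $d$.

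By equicontinuity, we can choose $Q$ so that each $\nabla F_a$ varies by at most $\gamma$ on $Q$. The Lipschitz bounds follow from the bound on the Jacobians. □

**Theorem 4.5.**

1. *For each $\xi$ and $\Phi$ there is a countable set $S\subset\mathbb R$ such that $e_p(\xi,\Phi-c)\to0$ for all $c\notin S$.*
2. *Under Assumption 4.3 there is a set $E\subset\mathbb R^n$, covered by countably many Lipschitz hypersurfaces, such that $e_p(\xi,\Phi)\to0$ for all $\xi\notin E$.*

*The sets $S$ and $E$ do not depend on $\Psi$.*

*Proof.* Let $O$ range over a countable base of $\mathcal U$, and let $b$ range over the rationals in $(0,\tau)$. Define
$$m_{O,b}(\xi):=\inf\{F_a(\xi):a\in[0,b]\times O\}.$$
If $u$ is trapped for $(\xi,\Phi-c)$, then $m_{O,b}(\xi)=c$ for some pair $(O,b)$, and the infimum is attained at $(T(u),u)$. Part 1 follows from Lemma 4.1, with $S$ the set of all numbers $m_{O,b}(\xi)$.

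For part 2, let $E$ be the set of initial states that admit a trapped control. Countably many balls $Q$ from Lemma 4.4 cover $\mathbb R^n$. Each $E\cap Q$ is covered by the countably many sets
$$E_{O,b,d}:=\{\xi\in Q:\ m_{O,b}(\xi)=0=F_a(\xi)\text{ for some }a\in([0,b]\times O)\cap\mathcal A_d\}.$$
Take two points $\xi,\xi'$ in one such set, labelled so that $\xi'-\xi=sd+y$ with $s\ge0$ and $y\perp d$. For the index $a$ associated with $\xi$,
$$0=m_{O,b}(\xi')\le F_a(\xi')\le-\gamma s+L|y|.$$
So $E_{O,b,d}$ is the graph of an $(L/\gamma)$-Lipschitz function on a subset of $d^\perp$. This function extends to a Lipschitz function on $d^\perp$. Lemma 4.1 gives convergence outside $E$. □

## 5 Error Bounds for Almost Every Stopping Function

In this section $\xi$ and $\Psi$ are fixed and arbitrary. Let $D$ be a closed ball containing all trajectories from $\xi$, and put $M:=\max_D|\Psi|$.

A universally measurable subset of $C^1(\mathbb R^n)$ is *Haar null* if some Borel probability measure vanishes on all its translates. Its complement is then called *prevalent* [7, 10]. Prevalent sets are dense, and in finite dimensions they are the sets of full Lebesgue measure.

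We first construct a suitable measure. Choose a smooth function $\beta:\mathbb R^n\to[0,1]$ that equals $1$ on $[0,1]^n$ and vanishes outside $(-1,2)^n$. Put $\beta_{k,j}(x):=\beta(2^kx-j)$ and
$$Z:=X_0+\sum_{k\ge1}\frac{1}{2^kk^3}\sum_{j\in\mathbb Z^n}X_{k,j}\,\beta_{k,j}, \tag{5.1}$$
where $X_0$ and the $X_{k,j}$ are independent random variables with density $\frac12e^{-|s|}$.

**Lemma 5.1.** *Almost surely, (5.1) converges in $C^1(\mathbb R^n)$. For $s\ge0$,*
$$\operatorname{Prob}\big(\max_D|\nabla Z|>C(1+s)\big)\le Ce^{-s}. \tag{5.2}$$
*Let $\mathbb P$ be the law of $\Phi+\sigma Z$, where $0<\sigma\le1$. For universally measurable $A\subset C^1(\mathbb R^n)$ and $c\in\mathbb R$,*
$$\mathbb P(A+c\beta_{k,j})\ge e^{-|c|2^kk^3/\sigma}\,\mathbb P(A),\qquad \mathbb P(A+c)\ge e^{-|c|/\sigma}\,\mathbb P(A). \tag{5.3}$$

*Proof.* For each $k$, at most $C2^{nk}$ of the functions $\beta_{k,j}$ have support meeting a given ball. Outside an event of probability at most
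$$C\sum_k2^{nk}e^{-(n+1)k-s}\le Ce^{-s},$$
all the corresponding coefficients satisfy $|X_{k,j}|\le(n+1)k+s$. For fixed $k$ the supports have bounded overlap. So the $k$th term of (5.1) and its gradient are bounded on the ball by $C(k+s)/k^3$. This proves (5.2), and letting $s\to\infty$ proves almost sure convergence.

Adding $c\beta_{k,j}$ to $\Phi+\sigma Z$ shifts $X_{k,j}$ by $c2^kk^3/\sigma$, and adding $c$ shifts $X_0$ by $c/\sigma$. A shift by $s$ multiplies the density by at least $e^{-|s|}$. This gives (5.3). □

For $\varphi\in C^1(\mathbb R^n)$ and $\epsilon>0$, define
$$S_\epsilon(u,\varphi):=\{s\in[0,T(u,\varphi+\epsilon)]:\ \varphi(x(s|u))\le0\text{ or }s=\tau\},$$
$$W_\epsilon(\varphi):=\inf_{u\in\mathcal U}\ \max_{s\in S_\epsilon(u,\varphi)}\Psi(x(s|u)).$$
The compact set $S_\epsilon(u,\varphi)$ contains every time at which the system could stop if $\varphi$ were raised by a variable amount between $0$ and $\epsilon$. In particular it contains $T(u,\varphi)$, so $V\le W_\epsilon\le M$. The inner maximum is an upper semicontinuous function of $u$, $\varphi$ and the right endpoint $T(u,\varphi+\epsilon)$. Hence $W_\epsilon$ is universally measurable.

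The next lemma is the key step. Its bound does not involve the number of cubes needed to cover $D$.

**Lemma 5.2.** *There is a constant $C_1$, depending only on $n$, $D$ and $\Psi$, such that for all $k\ge1$ and $\epsilon>0$,*
$$\mathbb P\big(W_\epsilon-V>C_12^{-k}\big)\le 3^n\,\epsilon\,2^kk^3/\sigma.$$

*Proof.* Fix $k$ and write
$$\beta_j:=\beta_{k,j},\qquad R_j:=2^{-k}(j+[0,1]^n),\qquad \hat R_j:=2^{-k}(j+(-1,2)^n).$$
We use only the finitely many $j$ for which $R_j$ meets $D$. Order them so that $z_j:=\Psi(2^{-k}j)$ is nondecreasing. Divide them into $3^n$ classes according to $j$ modulo $3$. Within a class, the cubes $\hat R_j$ are disjoint.

Let $A_j$ be the set of $\varphi$ for which there are $u\in\mathcal U$ and $t\in[0,\tau]$ such that

(a) $x(t|u)\in R_j$;

(b) $\varphi(x(t|u))\le0$ or $t=\tau$;

(c) $\varphi(x(s|u))>0$ for every $s<t$ with $x(s|u)\notin\hat R_j$.

Conditions (a) and (b) are closed in $(\varphi,u,t)$. Condition (c) is the intersection over $l\ge1$ of the open conditions obtained by restricting to $s\le t-1/l$. So $A_j$ is universally measurable.

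These sets have two monotonicity properties. First,
$$\varphi\in A_j\ \Longrightarrow\ \varphi-\epsilon\beta_j\in A_j. \tag{5.4}$$
Indeed, lowering $\varphi$ preserves (b), and $\beta_j$ vanishes at the points tested in (c). Second, if $i\ne j$ lie in the same class, then
$$\varphi-\epsilon\beta_j\in A_i\ \Longrightarrow\ \varphi\in A_i. \tag{5.5}$$
Here (b) is unchanged because $\beta_j=0$ on $R_i$, and raising the function preserves (c).

Let $A_j^*$ be the set of $\varphi\in A_j$ that lie in no $A_i$ with $i$ earlier than $j$ in the same class. The sets $A_j^*$ in each class are disjoint, so $\sum_j\mathbb P(A_j^*)\le3^n$. By (5.4) and (5.5),
$$A_j^*-\epsilon\beta_j\subset A_j^*.$$
Put $N:=\bigcup_j\big[A_j^*\setminus(A_j^*-\epsilon\beta_j)\big]$. This inclusion and (5.3) give
$$\mathbb P(N)\le\big(1-e^{-\epsilon2^kk^3/\sigma}\big)\sum_j\mathbb P(A_j^*)\le3^n\epsilon2^kk^3/\sigma.$$

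It remains to bound $W_\epsilon-V$ outside $N$. Let $L_1$ be a Lipschitz constant of $\Psi$ on the $3\sqrt n$-neighbourhood of $D$. Take $\varphi\notin N$ and any control $u$. Its terminal point lies in some $R_i$, and then $\varphi\in A_i$. Let $j$ be the first index in the class of $i$ with $\varphi\in A_j$. Then $\varphi\in A_j^*$ and
$$z_j\le z_i\le J(u,\varphi)+L_1\sqrt n\,2^{-k}.$$

Since $\varphi\notin N$, we have $\varphi+\epsilon\beta_j\in A_j$. Let $(v,t)$ satisfy (a)–(c) for this function. As $\beta_j=1$ on $R_j$, conditions (a) and (b) give $T(v,\varphi+\epsilon)\le t$.

Now let $s\in S_\epsilon(v,\varphi)$. If $s=t$, then $x(s|v)\in R_j$. If $s<t$, then $\varphi(x(s|v))\le0$, and (c) forces $x(s|v)\in\hat R_j$, because $\beta_j$ vanishes elsewhere. Therefore
$$W_\epsilon(\varphi)\le z_j+3L_1\sqrt n\,2^{-k}\le J(u,\varphi)+4L_1\sqrt n\,2^{-k}.$$
Taking the infimum over $u$ proves the lemma. □

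We can now prove the main result.

**Theorem 5.3.** *Let Assumption 2.1 hold and fix $\xi$. For each $\Phi\in C^1(\mathbb R^n)$ there is a constant $C$ such that*
$$\mathbb E\,e_p(\xi,\Phi+\sigma Z)\le\frac{C(\log p)^5}{\sigma p},\qquad p\ge2,\quad 0<\sigma\le1. \tag{5.6}$$
*Moreover, the set of $\varphi\in C^1(\mathbb R^n)$ for which*
$$e_p(\xi,\varphi)=O\big((\log p)^7/p\big) \tag{5.7}$$
*is prevalent.*

*Proof.* By (5.2), there is a number $\Lambda=C\log p$ such that $\varphi=\Phi+\sigma Z$ is $\Lambda$-Lipschitz on $D$ outside an event of probability at most $C/p$. Put $\epsilon:=\Lambda C_0/p$.

Suppose that $\varphi$ is $\Lambda$-Lipschitz on $D$. Given $u$, take $v\in\mathcal U_p$ from Lemma 3.1. The values of $\varphi$ along the two trajectories differ by at most $\epsilon$. Hence $s:=T(v,\varphi)$ satisfies $s\le T(u,\varphi+\epsilon)$, and either $s=\tau$ or $\varphi(x(s|u))\le\epsilon$. This means that $s\in S_{2\epsilon}(u,\varphi-\epsilon)$. It follows that
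$$V_p(\varphi)\le W_{2\epsilon}(\varphi-\epsilon)+C/p.$$

By (5.3), the laws of $\varphi$ and $\varphi-\epsilon$ differ by at most $\epsilon/\sigma$ on every event. The functions $V_p$ and $W_{2\epsilon}$ are bounded in absolute value by $M$. Taking expectations, we obtain
$$\mathbb E\,e_p\le\mathbb E(W_{2\epsilon}-V)+C\epsilon/\sigma+C/p. \tag{5.8}$$

Put $Y:=W_{2\epsilon}-V\in[0,2M]$ and $m:=\lceil\log_2p\rceil$. We may assume $C_1\ge4M$. Then Lemma 5.2 gives
$$\mathbb EY\le C_12^{-m}+\sum_{k=1}^mC_12^{1-k}\,\mathbb P(Y>C_12^{-k})\le\frac Cp+\frac{C\epsilon m^4}{\sigma}.$$
Together with (5.8), this proves (5.6).

By (5.6), the series $\sum_{l\ge1}2^ll^{-7}e_{2^l}(\xi,\Phi+\sigma Z)$ has finite expectation. Its terms are therefore almost surely bounded. Since $e_p$ is nonincreasing in $p$, (5.7) holds almost surely for $\varphi=\Phi+\sigma Z$. As $\Phi$ is arbitrary, the law of $Z$ vanishes on every translate of the universally measurable set where (5.7) fails. □

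## 6 Error Bounds for a Fixed Stopping Function

We now fix $\Phi$ and vary the initial state. Example 7.4 shows that a rate then requires a condition on the cost. The condition below covers minimum time problems and, after adding a state variable, nonnegative running costs. We write $\mathcal H^s$ for $s$-dimensional Hausdorff measure and $B(\xi,\rho)$ for an open ball.

**Theorem 6.1.** *Let Assumptions 2.1 and 4.3 hold, and suppose that $\nabla\Psi(x)\cdot f(x,u)\ge0$ on $\mathbb R^n\times\Upsilon$.*

1. *For every compact $\Omega\subset\mathbb R^n$, we have $\int_\Omega e_p(\xi)\,d\xi=O(1/p)$.*
2. *For each $\alpha\in(0,1]$, we have $e_p(\xi)=O(p^{-\alpha})$ for $\mathcal H^{n-1+\alpha}$-almost every $\xi$.*

*Proof.* Take a ball $Q=B(\xi^0,\rho)$ from Lemma 4.4. We will construct a finite measure $\mu$ such that, for all large $p$,
$$e_p(\xi)\le Cp^{n-1}\mu\big(B(\xi,C/p)\big),\qquad \xi\in B(\xi^0,\rho/2). \tag{6.1}$$
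Part 1 then follows from Fubini's theorem and a finite covering. Part 2 follows from a countable covering and [2, Theorem 2.56], which implies that for a finite measure $\mu$ the set where $\limsup_{\delta\to0}\delta^{-s}\mu(B(\xi,\delta))=\infty$ is $\mathcal H^s$-null.

Let $M$ bound all $|G_a|$ on $Q$. For $\xi\in Q$, define
$$U_d(\xi):=\inf\big(\{M\}\cup\{G_a(\xi):a\in\mathcal A_d,\ F_a(\xi)<0\}\big),\qquad w_d(\xi):=U_d(\xi)-L\,d\cdot\xi.$$
These functions are bounded and upper semicontinuous. Moving in direction $d$ preserves the inequality $F_a<0$ for $a\in\mathcal A_d$, so $w_d$ is nonincreasing in that direction. The distribution $\mu_d:=-\partial_dw_d$ is therefore a nonnegative Radon measure on $Q$. Let $\mu$ be the sum of Lebesgue measure and all the $\mu_d$, restricted to $B(\xi^0,3\rho/4)$.

Let $\epsilon=C/p$ bound the changes in $\Phi$ and $\Psi$ caused by the approximation in Lemma 3.1. Put $\delta:=2\epsilon/\gamma$ and $\kappa:=\gamma/(2L)$, and take $p$ so large that $\delta<\rho/8$. Let $\xi\in B(\xi^0,\rho/2)$ and $|y|\le\kappa\delta$. We may assume $\Phi(\xi)>0$, since otherwise $e_p(\xi)=0$.

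Suppose that $a=(t,u)\in\mathcal A_d$ and $F_a(\xi+y-\delta d)<0$. Then $F_a(\xi)<-\gamma\delta+L\kappa\delta=-\epsilon$. The control supplied by Lemma 3.1 thus stops by time $t$. Since $\Psi$ is nondecreasing along trajectories, its cost is at most $G_a(\xi)+\epsilon$. Also $V_p\le M$, so
$$V_p(\xi)\le U_d(\xi+y-\delta d)+2L\delta+\epsilon\qquad\text{for every }d. \tag{6.2}$$

Next, take any control $u$. If $T(\xi,u)=\tau$, then Lemma 3.1 and the monotonicity of $\Psi$ give $V_p(\xi)\le J(\xi,u)+\epsilon$. Otherwise $a=(T(\xi,u),u)$ satisfies $F_a(\xi)=0$ and belongs to some $\mathcal A_d$. Then $F_a(\xi+y+\delta d)<0$, so
$$U_d(\xi+y+\delta d)\le J(\xi,u)+2L\delta. \tag{6.3}$$
Combining (6.2) and (6.3) and taking the infimum over $u$ gives
$$e_p(\xi)\le C\delta+\sum_d\big[w_d(\xi+y-\delta d)-w_d(\xi+y+\delta d)\big], \tag{6.4}$$
because every term of the sum is nonnegative.

Average (6.4) in $y$ against a smooth probability density $\theta$ supported in $B(0,\kappa\delta)$ and bounded by $C\delta^{-n}$. The average of the term with index $d$ is
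$$\int_{-\delta}^{\delta}\int\theta(z-\xi-sd)\,\mu_d(dz)\,ds\le C\delta^{1-n}\mu_d\big(B(\xi,2\delta)\big).$$
The Lebesgue part of $\mu$ absorbs the term $C\delta$. This proves (6.1). □

## 7 Examples

The first three examples are built on the system
$$\dot x_1=1,\qquad \dot x_2=\chi(x_1)\,\ell(u-x_1),\qquad u\in[-2,0], \tag{7.1}$$
with $\xi\in(-3,-2)\times(0,1)$. Here $\chi\ge0$ is smooth, is supported in $[-2,0]$, and equals $1$ on $[-\frac32,-\frac12]$. We take $\ell(s)=\int_0^{|s|}\omega$, where $\omega$ is continuous and increasing with $\omega(0)=0$.

Let $\Delta(u)$ be the total increase of $x_2$. The control that equals $x_1$ while $x_1\in[-2,0]$ has $\Delta=0$. For $v\in\mathcal U_p$, the inequality $|v-x_1|<1/(4p)$ holds on a set of times of measure at most $1/2$. Hence
$$\Delta(v)\ge\epsilon_p:=\tfrac12\,\ell\big(1/(4p)\big)>0.$$
Given any positive sequence $a_p\to0$, we can choose $\omega$ with $\omega(1/(8p))\ge16a_p$. Then $\epsilon_p\ge a_p/p$.

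**Example 7.1 (the power of $p$ is optimal).** Take $\Psi=x_2$, $\Phi=1-x_1$ and $\tau=5$. Then $e_p\ge a_p/p$ for all the initial states above. The same holds for every stopping function that is positive on $D\cap\{x_1\le0\}$. Such functions form a nonempty open set, which meets every prevalent set. So neither Theorem 5.3 nor Theorem 6.1 holds with a rate $p^{-\alpha}$, $\alpha>1$.

**Example 7.2 (the dimension $n-1+\alpha$ is attained).** Take $a_p=1/\log(p+1)$. List the rational pairs $0<s_j<\lambda_j<1$, $j\ge1$. Choose a self-similar Cantor set $\mathcal K_j\subset(2^{-j-1},2^{-j})$ of dimension $s_j$. Let $\theta_j\ge0$ be continuous, supported in this interval, and equal to $1$ near $\mathcal K_j$. Put
$$w(z):=z^{-1/2}+\sum_jc_j\theta_j(z)\operatorname{dist}(z,\mathcal K_j)^{\lambda_j-1},\qquad h(z):=\int_0^zw.$$
The $\delta$-neighbourhood of $\mathcal K_j$ has measure $O(\delta^{1-s_j})$, so each term of the sum is integrable. Choose $c_j>0$ so small that the sum is integrable.

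The function $w:[0,\infty)\to(0,\infty]$ is continuous, with $w(0)=\infty$. Hence $g:=h^{-1}$, extended by zero to negative arguments, is of class $C^1$.

Take $\Phi=x_2-g(x_1)$, $\Psi=x_1$, and $\tau$ so large that the time limit is never reached. Then $J(u)=h(\xi_2+\Delta(u))$. For $\xi_2\in\mathcal K_j$ and large $p$,
$$e_p(\xi)\ge h(\xi_2+\epsilon_p)-h(\xi_2)\ge c_j\epsilon_p^{\lambda_j}.$$
Thus $e_p$ is not $O(p^{-\alpha})$ at any point of $(-3,-2)\times\mathcal K_j$ when $\lambda_j<\alpha$. For every $\alpha\in(0,1)$, the union of these sets has dimension $1+\alpha$. Adding constant state variables gives dimension $n-1+\alpha$ for every $n\ge2$. The crossing condition holds for all the initial states considered here.

**Example 7.3 (countably many gaps can be prescribed).** Let $S\subset(0,1)$ be any nonempty countable set. Let $\nu$ be a probability measure on $S$ with an atom at every point, and put $h(s):=\nu((-\infty,s))$. The completed graph
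$$\Gamma:=\{(s,z):0\le s\le1,\ h(s)\le z\le h(s+)\}$$
is a Lipschitz image of $[0,1]$.

We parameterize $\Gamma$ by a device of Whitney [20]. Let $\mathcal K\subset[0,1]^2$ be the square of the middle-thirds Cantor set. Reading each pair of ternary digits as one base-four digit maps $\mathcal K$ onto $[0,1]$. This yields a surjection $\pi:\mathcal K\to\Gamma$ with
$$|\pi(y)-\pi(y')|\le C|y-y'|^\lambda,\qquad\lambda=\log4/\log3>1.$$
By Whitney's extension theorem [17, Chapter VI], $\pi$ extends to a $C^{1,\lambda-1}$ map on $\mathbb R^2$ whose derivative vanishes on $\mathcal K$.

Let $q$ be a large multiple of the $\lambda$th power of the regularized distance to $\mathcal K$ [17, Chapter VI]. Then $q\in C^1$, $q=0$ on $\mathcal K$, and $q(y)\ge|\pi(y)-\pi(y^*)|$ for a nearest point $y^*\in\mathcal K$. The functions $q_1:=\pi_1-q$ and $q_2:=\pi_2+q$ therefore satisfy
$$q_1\le1,\qquad q_2\ge h(q_1),\qquad (q_1,q_2)(\mathcal K)=\Gamma.$$

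Add to (7.1) the equation $\dot y=\chi(x_1)u'$, with $u'\in[-1,1]^2$ and $y(0)\in(0,1)^2$. Take
$$\Phi=x_2-q_1(y)+(x_1-2)^2,\qquad\Psi=q_2(y)+\max\{x_1-3,0\}^2,\qquad\tau=7.$$
The system cannot stop while $x_1\le1$, and $x_2$ and $y$ are constant once $x_1\ge0$. If their final values satisfy $x_2\le q_1(y)$, the cost is $q_2(y)\ge h(x_2)$. Otherwise the system runs until time $\tau$, and the cost is at least $1\ge h(x_2)$.

Thus $J\ge h(\xi_2+\Delta)$. When $\xi_2+\Delta\le1$, equality is attained by a constant $u'$ that steers $y$ to a suitable point of $\mathcal K$. Piecewise constant controls give positive but arbitrarily small values of $\Delta$. Consequently,
$$\lim_{p\to\infty}e_p=h(\xi_2+)-h(\xi_2)=\nu(\{\xi_2\}).$$
Among these initial states, convergence fails exactly on the hyperplanes $\{\xi_2=s\}$, $s\in S$, whose union may be dense. Replacing $\Phi$ by $\Phi-c$ has the same effect as replacing $\xi_2$ by $\xi_2-c$. So both kinds of exception in Theorem 4.5 occur.

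**Example 7.4 (no rate on an open set of initial states).** Let $a_p\in(0,\frac14]$ tend to zero. Choose a smooth even function $\zeta:\mathbb R\to[0,1]$, nondecreasing on $[0,\infty)$ and vanishing only at $0$, such that
$$\zeta(2\sqrt{a_p})\le a_p/(32p^2)\qquad\text{for all }p.$$
A rapidly convergent sum of smooth functions vanishing exactly on $[-2^{-i},2^{-i}]$ will do. Take $\Phi=x_2$, $\Psi=x_1^2$, $\tau=3$ and
$$\dot x_1=1,\qquad\dot x_2=(u-x_1)^2-\zeta(x_1),\qquad|u|\le3,$$
with the second equation cut off smoothly outside $|x_1|\le2$.

Let $-2<\xi_1<-1$ and $\xi_2=\vartheta\int_{\xi_1}^0\zeta$, where $0<\vartheta<1$. The control $u=x_1+\sqrt{(1-\vartheta)\zeta(x_1)}$ stops at $x_1=0$, so $V=0$.

Suppose that some $v\in\mathcal U_p$ stops with $|x_1|\le s:=\sqrt{a_p}$. Then $x_2$ has a net decrease over the last time interval $I$ of length $s$. On at least half of $I$ we have $|v-x_1|\ge s/(4p)$. Therefore
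$$\frac{s^3}{32p^2}\le\int_I(v-x_1)^2\,dt<\int_I\zeta(x_1)\,dt\le s\,\zeta(2s),$$
which contradicts the choice of $\zeta$.

So $e_p\ge a_p$ on an open set of initial states, and hence also for an interval of levels $c$. This happens although the data are smooth and an optimal control exists. The condition on the cost in Theorem 6.1 therefore cannot be omitted, and the perturbation $Z$ in Theorem 5.3 cannot be replaced by a random constant.

## 8 Conclusion

We have analysed control parameterization for free terminal time problems with $C^1$ data and no crossing condition. For almost every stopping function, the method has order one up to a logarithmic factor, and no higher order holds in this class. For a fixed regular surface, it converges outside countably many Lipschitz hypersurfaces of initial states. If the cost is also nondecreasing along trajectories, it has order one almost everywhere.

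These results concern the global optimal values of the approximate problems. They do not decide whether one particular problem is exceptional, although Lemma 4.1 gives a sufficient condition for convergence. We do not know whether the logarithmic factor in Theorem 5.3 can be removed.

## References

[1] M. Akian and S. Liu, Convergence and error estimates of a semi-Lagrangian scheme for the minimum time problem, arXiv:2407.06969.

[2] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[3] M. Bardi and M. Falcone, An approximation scheme for the minimum time function, *SIAM J. Control Optim.* 28 (1990) 950–965.

[4] R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, *SIAM J. Comput.* 35 (2006) 855–881.

[5] L. Bourdin and E. Trélat, Convergence in nonlinear optimal sampled-data control problems, arXiv:2302.02965.

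[6] P. Cannarsa and P. Cardaliaguet, Perimeter estimates for reachable sets of control systems, *J. Convex Anal.* 13 (2006) 253–267.

[7] J.P.R. Christensen, On sets of Haar measure zero in abelian Polish groups, *Israel J. Math.* 13 (1972) 255–260.

[8] G. Colombo, K.T. Nguyen and L.V. Nguyen, Non-Lipschitz points and the SBV regularity of the minimum time function, arXiv:1211.7039.

[9] G. Fusco and M. Motta, Nondegenerate abnormality, controllability, and gap phenomena in optimal control with state constraints, arXiv:2102.01467.

[10] B.R. Hunt, T. Sauer and J.A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, *Bull. Amer. Math. Soc.* 27 (1992) 217–238.

[11] A. Kalai and S. Vempala, Efficient algorithms for online decision problems, *J. Comput. System Sci.* 71 (2005) 291–307.

[12] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

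[13] Q. Lin, R. Loxton, K.L. Teo and Y.H. Wu, A new computational method for a class of free terminal time optimal control problems, *Pac. J. Optim.* 7 (2011) 63–81.

[14] Q. Lin, R. Loxton, K.L. Teo and Y.H. Wu, Optimal control computation for nonlinear systems with state-dependent stopping criteria, *Automatica* 48 (2012) 2116–2129.

[15] K. Mulmuley, U.V. Vazirani and V.V. Vazirani, Matching is as easy as matrix inversion, *Combinatorica* 7 (1987) 105–113.

[16] D.A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* 51 (2004) 385–463.

[17] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[18] K.L. Teo, C.J. Goh and C.C. Lim, A computational method for a class of dynamical optimization problems in which the terminal time is conditionally free, *IMA J. Math. Control Inform.* 6 (1989) 81–95.

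[19] K.L. Teo, G. Jepps, E.J. Moore and S. Hayes, A computational method for free time optimal control problems, with application to maximizing the range of an aircraft-like projectile, *J. Aust. Math. Soc. Ser. B* 28 (1987) 393–413.

[20] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* 1 (1935) 514–517.
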